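# Trading Regressors for Tests in Connected Regression Models of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Let $D$ be the directed acyclic graph (DAG) of a recursive regression model on $n$ variables, and let $\mu$ be the number of its nonadjacent pairs. By a *test* we mean a check of whether one partial correlation $\rho_{ij\cdot Z}$ is zero. A test examines a single coefficient in a regression with $|Z|+1$ regressors. Pearl and Meshkat [1999] verify the model by $\mu$ tests whose regressions can be much shorter than the defining ones. How much more can be saved, in regressors or in tests?

The number of tests appears to be fixed. It equals the model's degrees of freedom, and later schemes also use one test per nonadjacent pair [Shipley, 2000; Lauritzen and Sadeghi, 2018; van der Zander et al., 2019]. (The local Markov property has only $n$ statements, but these bundle at least $\mu$ coefficients.) Indeed, no shorter list of zeros implies the model: if $X_i$ and $X_j$ are the only correlated variables, only a test of that pair notices.

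In this counterexample, however, every arrow of $D$ has coefficient zero. Suppose we may also confirm that certain partial correlations are *nonzero*, provided that they are nonzero for almost all parameter values of the model. We call such tests *guards*. Then the count changes drastically. The chain $X_1\to\cdots\to X_n$, $n\ge4$, has $\binom{n-1}{2}$ missing edges, and it is verified by one guard and $3n-9$ zeros:

**Chain Procedure (CP)**

1. Check that $\rho_{n1}\neq0$.
2. For $1\le t\le n-2$, check that $\rho_{n,t\,\cdot\, t+1}=0$.
3. For $2\le t\le n-2$, check that $\rho_{t+1,t-1\,\cdot\, t}=0$.
4. For $3\le t\le n-2$, regress $X_n$ on $X_1,\dots,X_{t+1}$ and check that the coefficient of $X_t$ is zero.

We prove three results about verification with guards.

* For every graph, the zero tests must use at least $\mu$ regressors in total. With at most $k$ regressors in each, at least $\mu/k$ tests are needed (Theorem 1).
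* For chains, CP attains the first bound up to a factor $1+o(1)$. A variant does the same for the second bound when $k\to\infty$ and $k=o(n)$ (Theorem 2).
* For every connected DAG of bounded degree, the bound $\mu/k$ is attained up to a factor $O(\log^2k)$, for all $k$ between a constant and $n$. In particular, $O(n\log^2n)$ tests, guards included, replace $\Theta(n^2)$. The same holds for connected undirected graphs of bounded degree, including the nondecomposable ones that Pearl and Meshkat ask about (Theorem 3).

Other work saves queries by restricting the alternatives. Lugosi et al. [2021] recover a graph from few covariances when it is known to be tree-like. Naepels and Panaretos [2026] test the Markov property, within a class of Gaussian processes, by conditioning the two end points on each intermediate point. Here the alternatives are all positive definite matrices, and faithfulness is not assumed. As in [Pearl and Meshkat, 1999], the results concern population covariances. Section 6 describes a cost in sensitivity.

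## 2 AN EXAMPLE

The chain on six variables has ten missing edges. Procedure CP checks $\rho_{61}\ne0$ and the vanishing of the nine members of

$$B=\{\rho_{61\cdot2},\ \rho_{62\cdot3},\ \rho_{63\cdot4},\ \rho_{64\cdot5},\ \rho_{31\cdot2},\ \rho_{42\cdot3},\ \rho_{53\cdot4},\ \rho_{63\cdot124},\ \rho_{64\cdot1235}\}.\tag{1}$$

The pairs $(4,1)$, $(5,1)$ and $(5,2)$ are never tested. Section 4 shows that the guard and the first eight zeros give every correlation its value in the chain, except possibly $\rho_{51}$ and $\rho_{52}$. One equation is left for two unknowns. Its partial covariance, however, is

$$\sigma_{64\cdot1235}=-\,\sigma_{64\cdot3}\,\frac{R^2}{1-R^2},\tag{2}$$

where $R$ is the multiple correlation of $X_5$ with $(X_1,X_2)$ given $X_3$. The guard makes $\sigma_{64\cdot3}$ nonzero. The last test therefore sets a sum of squares to zero, which determines both unknowns.

## 3 THEORETICAL BACKGROUND

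Let $V=\{1,\dots,n\}$, and let $\Sigma$ be the positive definite covariance matrix of centered variables $X_v$, $v\in V$. We use covariance as an inner product. The residual of $X_i$ after regression on $X_Z$ is $X_{i\cdot Z}$, and $\sigma_{ij\cdot Z}=\langle X_{i\cdot Z},X_{j\cdot Z}\rangle$. We write $A\perp W\mid Z$ if $\rho_{aw\cdot Z}=0$ for all $a\in A$ and $w\in W$. Juxtaposition in a conditioning set denotes union.

For a DAG $D$, the model $M(D)$ consists of those $\Sigma$ for which the regression of each variable on its predecessors involves only its parents. For an undirected graph $D$, it consists of those $\Sigma$ whose inverse vanishes on nonadjacent pairs. In both cases $M(D)$ is a rationally parametrized manifold of codimension $\mu$ among the symmetric matrices.

A partial correlation is *entailed* if it vanishes throughout $M(D)$. It is known that $\rho_{ij\cdot Z}$ is entailed exactly when $Z$ separates $i$ from $j$, in the sense of d-separation for DAGs [Pearl, 1988; Geiger and Pearl, 1990; Lněnička and Matúš, 2007]. One that is not entailed vanishes only on a null set of parameter values.

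The *moral graph* of a DAG joins nodes that are adjacent or have a common child. The set $Z$ d-separates $i$ from $j$ exactly when it separates them in the moral graph of the subgraph induced by $\{i,j\}\cup Z$ and their ancestors [Lauritzen, 1996]. An undirected graph is its own moral graph.

**Definition 1 (certificate)** *A certificate for $D$ consists of a set $B$ of entailed partial correlations, the zero tests, and a set of partial correlations that are not entailed, the guards. It must have the following property: every positive definite $\Sigma$ in which all zero tests vanish and no guard vanishes belongs to $M(D)$.*

Passing a certificate proves the model, and failing a zero test refutes it. Failing only guards is inconclusive, but within the model this happens on a null set. A basis in the sense of Pearl and Meshkat is a minimal certificate without guards.

**Theorem 1** *For every DAG or undirected graph, every certificate satisfies*

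$$\sum_{\rho_{ij\cdot Z}\in B}(|Z|+1)\ \ge\ \mu,\tag{3}$$

*however many guards it has. If each zero test has at most $k$ regressors, then $|B|\ge\mu/k$.*

**Theorem 2** *Let $D$ be the chain on $n\ge4$ nodes.*

*(i) Procedure CP is a certificate. Its $3n-9$ zero tests have $\mu+5n-17$ regressors in total.*

*(ii) For each $k\ge4$ there is a certificate with the single guard $\rho_{n1}$ and at most $\mu/(k-3)+3n$ zero tests, each with at most $k$ regressors.*

*Every chain with nonzero coefficients passes these certificates.*

**Theorem 3** *Let $D$ be a connected DAG or a connected undirected graph on $n$ nodes, and let $\Delta$ be the maximum degree of its moral graph. For every integer $k$ with $4(\Delta+1)\le k\le n$, there is a certificate whose zero tests and guards have at most $k$ regressors each and together number*

$$O\!\left(\Delta^2\Big(\frac{n^2\log k}{k}+n\log^2k\Big)\right).\tag{4}$$

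*The implied constant is absolute.*

Under these hypotheses $\mu\ge 3n^2/8$, so (4) is within a factor $O(\Delta^2\log^2k)$ of the lower bound. A DAG of maximum degree $d$ has $\Delta\le d^2$.

## 4 PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1:** Choose $\Sigma_0\in M(D)$ at which no guard vanishes. For each $\rho_{ij\cdot Z}\in B$, let $u$ be the vector for which $u^{\top}X=X_{i\cdot Z}$ under $\Sigma_0$. Holding $u$ fixed, impose on a symmetric matrix $\Sigma$ the $|Z|+1$ linear equations

$$(\Sigma u)_a=0,\qquad a\in Z\cup\{j\}.\tag{5}$$

They hold at $\Sigma_0$. If a positive definite $\Sigma$ satisfies them, then $u^\top X$ is the residual of $X_i$ on $X_Z$ under $\Sigma$ too, and it is uncorrelated with $X_j$. Hence $\rho_{ij\cdot Z}=0$.

Together, the equations (5) define a linear space whose codimension is at most the left side of (3). Its points near $\Sigma_0$ are positive definite and pass the certificate, so they lie in $M(D)$. Since $M(D)$ has codimension $\mu$, (3) follows. ∎

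The constructions rest on two lemmas. In both, the nodes and sets named are disjoint, and $\Pi$ is the orthogonal projection onto the span of the $X_{w\cdot Z}$, $w\in W$. A variable orthogonal to $X_Z$ is orthogonal to $X_W$ exactly when $\Pi$ sends it to zero. Moreover,

$$\sigma_{ab\cdot Z}-\sigma_{ab\cdot ZW}=\langle\Pi X_{a\cdot Z},\Pi X_{b\cdot Z}\rangle.\tag{6}$$

**Lemma 1** *If $\{i,j\}\perp W\mid Z$, $\rho_{ij\cdot Z}\ne0$, and $\rho_{ij\cdot Zc}=\rho_{ij\cdot ZcW}=0$, then $c\perp W\mid Z$.*

**Proof:** By (6), adding $W$ to $Z$ changes none of $\sigma_{ij\cdot Z}$, $\sigma_{ic\cdot Z}$, $\sigma_{jc\cdot Z}$. From $\rho_{ij\cdot Zc}=0$ we have $\sigma_{ic\cdot Z}\sigma_{jc\cdot Z}=\sigma_{ij\cdot Z}\sigma_{cc\cdot Z}$. Therefore

$$0=\sigma_{ij\cdot ZcW}=\sigma_{ij\cdot Z}\Big(1-\frac{\sigma_{cc\cdot Z}}{\sigma_{cc\cdot ZW}}\Big).$$

The two variances are thus equal, and (6) gives $\Pi X_{c\cdot Z}=0$. ∎

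This computation also gives (2), and it is essentially the one behind bias amplification by instruments [Pearl, 2010]. When $W$ is a single node, the lemma follows from weak transitivity [Pearl, 1988]. The saving comes from letting $W$ be large.

**Lemma 2** *Suppose $\rho_{ij\cdot Z}=\rho_{ij\cdot ZW}=0$ for all $j\in J$. If some combination $y=\alpha X_{i\cdot Z}+\sum_{j\in J}\beta_jX_{j\cdot Z}$ with $\alpha\ne0$ is orthogonal to $X_W$, then so is $X_{i\cdot Z}$.*

**Proof:** By (6), $\Pi X_{i\cdot Z}$ is orthogonal to each $\Pi X_{j\cdot Z}$. Hence $0=\langle\Pi y,\Pi X_{i\cdot Z}\rangle=\alpha\|\Pi X_{i\cdot Z}\|^2$. ∎

**Proof of Theorem 2:** We first generalize step 4. For $3\le t\le n-2$, partition $\{1,\dots,t-2\}$ into blocks, and for each block $W$ check that

$$\rho_{n,t\,\cdot\,\{t-1,t+1\}\cup W}=0.\tag{7}$$

This test has $|W|+3$ regressors. All the zero tests are entailed.

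Standardize the variables and put $a_t=\rho_{t,t+1}$. Call a pair $s<t$ *correct* if $\rho_{st}=a_s\cdots a_{t-1}$, and call a set correct if all its pairs are. A correct set has the same covariances as in the chain with coefficients $a_t$, so it obeys the separations of the chain. We must show that $V$ is correct.

Step 2 makes every pair $(t,n)$ correct, and the guard then says that no $a_t$ is zero. Step 3 makes the pairs $(t-1,t+1)$ correct. So $\{t-1,t,t+1,n\}$ is correct for $2\le t\le n-2$. In particular, $\{1,2,3,n\}$ is correct.

Suppose that $\{1,\dots,t,n\}$ is correct, where $3\le t\le n-2$. For each block $W$ we then have

$$\{t,n\}\perp W\mid t-1,\qquad \sigma_{n,t\,\cdot\,t-1}=\rho_{tn}(1-a_{t-1}^2)\ne0,\qquad \rho_{n,t\,\cdot\,\{t-1,t+1\}}=0.$$

By (7) and Lemma 1, $t+1\perp W\mid t-1$. Thus $\rho_{w,t+1}=\rho_{w,t-1}\rho_{t-1,t+1}$ for all $w\le t-2$, and $\{1,\dots,t+1,n\}$ is correct. This completes the induction.

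Taking one block for each $t$ gives CP. It has $(2n-5)+(n-4)$ zero tests and $2(2n-5)+\sum_{t=3}^{n-2}(t+1)=\mu+5n-17$ regressors. Taking blocks of size at most $k-3$ gives $2n-5+\sum_{s=1}^{n-4}\lceil s/(k-3)\rceil$ zero tests, which proves (ii). ∎

## 5 PROOF OF THEOREM 3

In a general graph, most nodes are not the sole mediator between two others, so Lemma 1 does not apply to them directly. We will cover the nodes by induced paths, to which it does apply after conditioning. Lemma 2 will let many paths share the same tests against $W$.

Let $G$ be the moral graph. Adjacency, paths and connectedness refer to $G$ unless we say otherwise. Let $N(A)$ be the set of nodes outside $A$ with a neighbor in $A$, and put $N[A]=A\cup N(A)$. Two sets are *apart* if they are disjoint and no edge joins them.

Let $U$ be the set of nodes that are not sinks of $D$, with $U=V$ in the undirected case. The neighbors of a sink are its parents, which lie in $U$ and are pairwise adjacent. Hence $U$ is connected, and no two sinks are adjacent. We use two facts.

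**(a)** If $Z$ separates $i$ from $j$ in $G$, then $\rho_{ij\cdot Z}$ is entailed.

**(b)** If $F\subseteq U$ is connected, $i,j\in F$, and $N(F)\subseteq Z\subseteq V\setminus F$, then $\rho_{ij\cdot Z}$ is not entailed.

Fact (a) follows from the moral graph criterion. So does (b) for $Z=V\setminus F$, since this set contains every sink and so has all nodes as ancestors. By (a), the other choices of $Z$ give the same residuals throughout the model.

A *piece* is a set $H$ of at least two nodes such that $H\cap U$ is connected and every sink in $H$ has a parent in $H$. We say that $\Sigma$ *fits* $H$ if

$$v\perp N[H]\setminus N[v]\ \mid\ N(v)\qquad\text{for all }v\in H.\tag{8}$$

Until the end of Lemma 6, fix a piece $H$, a nonempty set $W$ disjoint from $N[H]$, and a matrix $\Sigma$ that fits $H$. Our aim is to verify $H\perp W\mid N(H)$. The tests chosen will depend only on $D$, $H$ and $W$, and we assume that $\Sigma$ passes them.

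For $i\in F\subseteq H$, put

$$\overline F=N[H]\setminus F,\qquad x_i^F=X_{i\cdot\overline F},\qquad \xi_i=x_i^{\{i\}}.$$

Let $E_F$ be the orthogonal complement of $X_{\overline F}$ in the span of $X_{N[H]}$. Both $\{x_i^F\}_{i\in F}$ and $\{\xi_i\}_{i\in F}$ are bases of $E_F$. By (8), $\xi_i=X_{i\cdot N(i)}$. Consequently, for $i\in P\subseteq H$, the residual $x_i^P$ involves only $X_i$ and $X_{N(P)}$. It follows that

$$x_i^F=x_i^P\qquad\text{if } i\in P\subseteq F\text{ and }N(P)\subseteq\overline F.\tag{9}$$

Let $L$ be the space of linear combinations orthogonal to $X_W$. Call a node $i$ *cleared* once we know that $\xi_i\in L$. Clearing all of $F$ amounts to showing that $E_F\subseteq L$, and our aim is to clear $H$. We use zero tests of two kinds.

* The *direct tests* of $(r,F)$ are $\rho_{rw\cdot\overline F}=0$ for $w\in W$. They are entailed by (a), and they say that $x_r^F\in L$.
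* When $\rho_{ij\cdot\overline F}$ is entailed, the *twin tests* of $(i,j,F)$ are $\rho_{ij\cdot\overline F}=0$ and $\rho_{ij\cdot\overline FW}=0$. The second is entailed too, because in the model adding $W$ changes neither residual.

**Lemma 3** *Let $S\subseteq H$ be cleared and let $r\in S$. Let $P_1,\dots,P_m\subseteq H\setminus S$ be pairwise apart, and put $F=S\cup P_1\cup\dots\cup P_m$. Suppose each $P_\ell$ has exactly one node $p_\ell$ adjacent to $S$, and that no $\rho_{rp_\ell\cdot\overline F}$ is entailed. Then $|W|+O(\Delta^2m)$ tests ensure that $x_{p_\ell}^{P_\ell}\in L$ for every $\ell$.*

**Proof:** Make the direct tests of $(r,F)$, once for all $\ell$. Now fix $P=P_\ell$ and $p=p_\ell$, and put

$$A=N(p)\cap S,\qquad F'=F\setminus A,\qquad J=(N(A)\cup\{r\})\cap(F'\setminus P).$$

Then $|J|\le\Delta^2+1$ and $N(P)\subseteq\overline{F'}$. By (a), we may make the twin tests of $(p,j,F')$ for all $j\in J$. Add the guard $\rho_{rp\cdot\overline F}$, and consider

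$$y=x_r^F-\sum_{a\in A}\frac{\langle x_r^F,X_a\rangle}{\langle\xi_a,X_a\rangle}\,\xi_a .$$

This variable lies in $L$ and is orthogonal to $X_{\overline{F'}}$. Each $\xi_a$ involves only $X_{N[a]}$, so $y$ is a combination of $X_p$, $X_J$ and $X_{\overline{F'}}$. Taking residuals on $\overline{F'}$ leaves $y$ unchanged and gives

$$y=\alpha x_p^{F'}+\sum_{j\in J}\beta_jx_j^{F'}.$$

By the guard, $\langle y,X_p\rangle=\langle x_r^F,X_p\rangle\ne0$. By the twin tests, $\langle x_j^{F'},X_p\rangle=0$ for $j\in J$. Hence $\alpha\neq0$. Lemma 2 gives $x_p^{F'}\in L$, and $x_p^{F'}=x_p^P$ by (9). ∎

**Lemma 4** *Let $S\subseteq H\cap U$ be nonempty, connected and cleared. Let $P_1,\dots,P_m$ be induced paths in $(H\cap U)\setminus S$, pairwise apart, each adjacent to $S$ at its first node and nowhere else. Then $2|W|+O(\Delta^2\sum_\ell|P_\ell|)$ tests clear all the paths.*

**Proof:** By (b), Lemma 3 applies, and it clears the paths with one node. Apply it again to the remaining paths, each with its last node removed. For such a path $P$, running from $p$ to $q$, we now know that $L$ contains both $x_p^P$ and

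$$x_p^{P\setminus q}=x_p^P-\gamma x_q^P,\qquad \gamma=\sigma_{pq\cdot\overline P}/\sigma_{qq\cdot\overline P}.$$

Add the guard $\rho_{pq\cdot\overline P}$, as (b) permits. Then $\gamma\ne0$, so $x_q^P\in L$.

For each interior node $c$ of $P$, make the twin tests of $(p,q,P\setminus c)$. They are entailed because $P$ is induced. Lemma 1, with $Z=\overline P$, gives $x_c^P\in L$. Hence $E_P\subseteq L$. ∎

To bound the number of applications of Lemma 4, we use the well-known path argument of Gyárfás [1987], which we recall.

**Lemma 5** *Let $Q$ be connected, and let $u\notin Q$ have a neighbor in $Q$. There is an induced path $u=p_0,p_1,\dots,p_t$, with $t\ge0$ and $p_1,\dots,p_t\in Q$, such that every component of $Q\setminus N[\{p_0,\dots,p_t\}]$ has at most $|Q|/2$ nodes.*

**Proof:** Put $Q_0=Q$. Suppose $Q_s$ is connected and $p_s\notin Q_s$ has a neighbor in it. If $Q_s\setminus N(p_s)$ has no component larger than $|Q|/2$, stop. Otherwise call this component $Q_{s+1}$, and choose $p_{s+1}\in Q_s\cap N(p_s)$ adjacent to it.

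The sets shrink, so the process stops. The nodes after $p_{s+1}$ lie in $Q_{s+1}$, so the path is induced. A connected subset of $Q$ larger than $|Q|/2$ that avoided every $N(p_s)$ would lie in every $Q_s$, and the process would not have stopped. ∎

**Lemma 6** *There is a list of $O(\Delta^2|H|+\Delta|W|\log|H|)$ tests, involving only variables in $N[H]\cup W$, that clears $H$.*

**Proof:** We first clear $H_0=H\cap U$. Choose $r\in H_0$, clear it by the direct tests of $(r,\{r\})$, and put $S=\{r\}$. Repeat the following stage until $S=H_0$. Within a stage, neighborhoods are taken in the subgraph induced by $H_0$.

1. Partition $N(S)$ into at most $\Delta+1$ independent sets. Clear each by Lemma 4, treating its members as paths with one node.
2. For each component $Q$ of $H_0\setminus N[S]$, choose $u_Q\in N(S)$ adjacent to $Q$. Let $P_Q$ be the path given by Lemma 5, with $u_Q$ removed.
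3. Say that distinct components $Q,Q'$ conflict if $u_Q$ is adjacent to $Q'$ or $u_{Q'}$ is adjacent to $Q$. Any $m$ components have at most $\Delta m$ conflicts among them, so greedy coloring divides the components into at most $2\Delta+1$ classes without conflicts. For each class, clear its nonempty paths $P_Q$ by Lemma 4, using $S$ together with the nodes $u_Q$ of that class as the cleared set.
4. Replace $S$ by $N[S]\cup\bigcup_QP_Q$, which is connected and cleared.

Each stage at least halves the size of the largest component of $H_0\setminus N[S]$. So there are $O(\log|H|)$ stages, each with $O(\Delta)$ applications of Lemma 4. No node belongs to two of the paths cleared. The cost so far is therefore within the stated bound.

It remains to clear the sinks. They need a separate argument, because removing a sink from the conditioning set may close a collider. Call a set $F$ with $H_0\subseteq F\subseteq H$ *open* if $\rho_{rv\cdot\overline F}$ is entailed for no $v\in F\setminus r$. By (b), $H_0$ is open. Add sinks to it one at a time, keeping it open, until none can be added, and call the result $F$. Lemma 3, applied to $S=H_0$ and the single nodes of $F\setminus H_0$, clears $F$.

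Let $c\in H\setminus F$ and $F^+=F\cup\{c\}$. As $F^+$ is not open, $\overline{F^+}$ d-separates $r$ from some $v\in F^+\setminus r$. We may assume that $v\ne c$. Indeed, suppose $c$ is d-separated from $r$, and let $p\in H_0$ be a parent of $c$. Then $p\ne r$. An active path of $D$ from $r$ to $p$ could not visit the unconditioned sink $c$, so it would extend through $p\to c$ to an active path. Hence no such path exists, and we can take $v=p$.

Make the twin tests of $(r,v,F^+)$ and add the guard $\rho_{rv\cdot\overline F}$. With $\gamma,\delta$ the regression coefficients on $x_c^{F^+}$, we have

$$x_r^F=x_r^{F^+}-\gamma x_c^{F^+},\qquad x_v^F=x_v^{F^+}-\delta x_c^{F^+},\qquad \langle x_r^F,x_v^F\rangle=-\gamma\delta\,\|x_c^{F^+}\|^2 .$$

The guard gives $\gamma\delta\ne0$. Since $F$ is cleared, $L$ contains

$$\delta x_r^F-\gamma x_v^F=\delta x_r^{F^+}-\gamma x_v^{F^+}.$$

By Lemma 2 it contains $x_r^{F^+}$, and therefore $x_c^{F^+}$. This variable and $E_F$ span $E_{F^+}$. So each remaining sink is cleared by three tests. ∎

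**Proof of Theorem 3:** Take a spanning tree of the subgraph of $G$ induced by $U$, and attach each sink to one of its parents. The nodes of any subtree with at least one edge form a piece. A tree with $e\ge2$ edges is the union of two edge-disjoint subtrees with at least $e/3$ edges each, obtained by grouping the branches at a centroid. Split the tree recursively in this way, down to single edges.

Put $h=\lfloor k/(2\Delta+2)\rfloor$, so that $2\le h<n$. Call a piece in this hierarchy a *top piece* if it has at most $h$ nodes and its parent has more. The top pieces cover $V$. Their subtrees are edge-disjoint and have at least $h/3$ edges each, so there are at most $3n/h$ of them. Each satisfies $|N[H]|\le k/2$.

*Step 1: fitting the top pieces.* For a single edge, test (8) directly, using at most $2\Delta$ zero tests. Now let a piece $H$ with at most $h$ nodes be split into $H_1$ and $H_2$, both of which $\Sigma$ is known to fit. For $\ell=1,2$, apply Lemma 6 to $H_\ell$ and $W=N[H]\setminus N[H_\ell]$, unless this set is empty. For $v\in H_\ell$, the residual $X_{v\cdot N(v)}$ is then orthogonal to $X_W$. Hence $\Sigma$ fits $H$.

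This costs $O(\Delta^2|H|\log k)$ tests, all within $N[H]$. There are $O(\log k)$ levels from the top pieces down, and the sizes of the pieces on one level sum to at most $2n$. The total is $O(\Delta^2n\log^2k)$.

*Step 2: distant variables.* For each top piece $H$, partition $V\setminus N[H]$ into $O(n/k)$ sets $W$ of size at most $k/2$, and apply Lemma 6 to each. One application involves at most $k$ variables and takes $O(\Delta k\log k)$ tests. The total is $O(\Delta^2n^2\log k/k)$.

We now have $v\perp V\setminus N[v]\mid N(v)$ for all $v$. So $\Sigma^{-1}$ vanishes on the nonadjacent pairs of $G$, which settles the undirected case.

*Step 3: removing the moral edges.* Number the nodes in an order compatible with the arrows. Let $G_t$ be the moral graph of the subgraph of $D$ on $\{1,\dots,t\}$, and let $K_t$ be the inverse covariance matrix of $X_1,\dots,X_t$. Suppose $K_t$ vanishes on the nonadjacent pairs of $G_t$, as it does for $t=n$. Then the regression of $X_t$ on its predecessors involves only its parents. These parents are pairwise adjacent in $G_t$, so the Schur complement $K_{t-1}$ vanishes on the nonadjacent pairs of $G_t-t$.

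For each edge $ab$ of $G_t-t$ that is absent from $G_{t-1}$, test $\rho_{ab\cdot Z}=0$, where $Z$ consists of the other neighbors of $a$ in $G_t-t$. The test is entailed, because $Z$ separates $a$ from $b$ in $G_{t-1}$. It has at most $\Delta$ regressors, and it says that $(K_{t-1})_{ab}=0$. So the hypothesis passes from $t$ to $t-1$, and by induction $\Sigma\in M(D)$. Each edge of $G$ is tested at most once, which adds at most $\Delta n/2$ tests. ∎

## 6 REMARKS TOWARD EXTENDING THEOREM 3

Connectedness cannot simply be dropped. For the graph without edges, every partial correlation is entailed. No guard is then available, and all $\binom n2$ pairs must be tested.

Nor can the dependence on degree be dropped. Let $D$ be a tree, undirected or directed away from a root. Then every certificate has at least $\sum_c\binom{\deg c}{2}$ zero tests. To see this, take a matrix that passes, choose two neighbors $a,b$ of a node $c$, and perturb the $(a,b)$ and $(b,a)$ entries of the inverse slightly. The guards still hold, so some zero test $\rho_{ij\cdot Z}$ must fail. Then $Z$ separates $i$ from $j$ in the tree, but not after the edge $ab$ is added. The tree path from $i$ to $j$ therefore runs through $a,c,b$ and meets $Z$ only at $c$. So the test determines $c$ and $\{a,b\}$, which proves the bound. A star thus needs all $\mu$ tests. A chain needs at least $n-2$, so CP is within a factor of three of the fewest zero tests possible.

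The usual axioms cannot justify these savings. The graphoid axioms, composition and weak transitivity remain valid for complex symmetric matrices with nonzero principal minors [Matúš, 2005]. Over the complex numbers, fewer than $\mu$ equations cannot define a set of codimension $\mu$, even locally. So a certificate with fewer than $\mu$ zero tests never follows from those axioms. Our proofs go beyond them in Lemmas 1 and 2, where a vector of length zero is concluded to be zero.

The savings also have a price. If $|B|<\mu$, then at every point of $M(D)$ the gradients of the zero tests annihilate some direction that is not tangent to the model. A departure of size $\varepsilon$ in that direction changes the tested correlations only by $O(\varepsilon^2)$, as in (2). Every certificate that beats the degrees of freedom therefore detects some violations only at second order or beyond, and we make no claim about power in finite samples.

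We do not know whether the logarithms in (4) are necessary. In particular, it remains open whether every connected graph of bounded degree has, like the chain, a certificate with $O(n)$ tests.
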